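# Optimal Coresets for the Average Top-k Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weighted training examples must be kept to reproduce the average top-$k$ (AT$_k$) loss of every linear model to accuracy $\varepsilon$. For $n$ examples in a fixed dimension $d$, with the hinge or the absolute loss, we show that the worst-case answer for additive error is
$$\Theta\Big(\min\Big\{n,\ \varepsilon^{-\frac{d-1}{2}},\ \big(\tfrac nk\big)^{\frac{d-2}{d+2}}\varepsilon^{-\frac{2(d-1)}{d+2}}\Big\}\Big)$$
for all $n$, $k$ and $\varepsilon$. The case $k=1$ is the classical rate for approximating convex bodies by polytopes, and the case $k=n$ is the classical rate for approximating zonoids by zonotopes. For the absolute loss, the same order holds for relative error, up to a polylogarithmic factor that disappears unless $n/k$ is itself polylogarithmic in $1/\varepsilon$.

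## 1 Introduction

A linear model $w\in\mathbb R^d$ incurs the individual loss $\ell(\langle a_i,w\rangle)$ on the $i$-th example $a_i\in\mathbb R^d$. We consider the absolute loss $\ell(t)=|t|$ and the hinge loss $\ell(t)=[t]_+$. Given features $x_i$ and targets $y_i$, regression corresponds to $a_i=(x_i,-y_i)$ and classification to $a_i=(-y_ix_i,1)$, with the last coordinate of $w$ equal to $1$.

Fan, Lyu, Ying and Hu [8] proposed to aggregate the individual losses by the mean of the $k$ largest ones. With the two losses above, this AT$_k$ loss is the data term of their AT$_k$-SVR and AT$_k$-SVM. It depends on only $k$ examples at each $w$, but these examples change with $w$. It is therefore natural to ask how much of the training set is needed to know the whole objective. A weighted subset that reproduces the objective is called a *coreset*. Its optimal size is known at both ends of the range of $k$:

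- the *maximum loss* ($k=1$) needs order $\varepsilon^{-(d-1)/2}$ examples [5, 7];
- the *average loss* ($k=n$) needs order $\varepsilon^{-2(d-1)/(d+2)}$ examples [3, 4, 11, 14].

Between the ends, the loss involves a threshold that depends on $w$ and on all the data. One can treat the threshold as an extra parameter and apply the result for the average loss in dimension $d+1$. This gives size $(n/(k\varepsilon))^{2d/(d+3)}$, which for $d\ge 2$ turns out to have the wrong exponent in both $n/k$ and $\varepsilon$.

Our contributions are the following.

- We determine the optimal coreset size for additive error up to constants depending only on $d$, for every $n$, $k$ and $\varepsilon$.
- We show that the threshold costs no extra dimension, and that the AT$_k$ loss becomes as hard to compress as the maximum loss at $n/k\approx\varepsilon^{-(d-1)/2}$.
- We extend the result to relative error for the absolute loss, with no assumption on the data.

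## 2 Formulation and Interpretation

Throughout, $d\ge2$ is fixed, $p=d-1$ and $m=n/k$. The letters $C,c$ denote positive constants that depend only on $d$. We write $\mathbb B$ for the Euclidean unit ball and $h_K$ for the support function of a set $K$.

For weights $\mu\in[0,\infty)^n$, define
$$\Phi_\mu(w,\lambda)=\lambda+\sum_i\mu_i\big[\ell(\langle a_i,w\rangle)-\lambda\big]_+,\qquad F_\mu(w)=\min_{\lambda\ge0}\Phi_\mu(w,\lambda).\tag{1}$$
By Lemma 1 of [8], the weights $\mu_i=1/k$ give the AT$_k$ loss, which we denote by $F$. Linear programming duality gives
$$F_\mu(w)=\max\Big\{\sum_i\mu_ib_i\langle a_i,w\rangle:\ b\in Y^n,\ \sum_i\mu_i|b_i|\le1\Big\},\tag{2}$$
where $Y=[-1,1]$ for the absolute loss and $Y=[0,1]$ for the hinge loss. Thus $F_\mu$ is the support function of a polytope $K_\mu$.

**Definition.** Weights $\nu\ge0$ form an *additive $\varepsilon$-coreset* if $|F_\nu(w)-F(w)|\le\varepsilon\max_i|\langle a_i,w\rangle|$ for all $w$. They form a *relative $\varepsilon$-coreset* if $|F_\nu(w)-F(w)|\le\varepsilon F(w)$ for all $w$. The *size* of $\nu$ is its number of nonzero entries.

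Every relative coreset is an additive one. The descriptions (1) and (2) already give a bound that does not involve $n$ or $k$.

**Lemma 1.** *Suppose $F_\mu(w)\le|w|$ for all $w$, and let $0<\varepsilon\le1$. There is $\nu$ of size at most $C\varepsilon^{-p/2}$ with $|F_\nu(w)-F_\mu(w)|\le\varepsilon|w|$ for all $w$.*

All proofs are in the Appendix.

**Interpretation.** The following picture is only a heuristic, but it predicts the answer. If the data are spread over a sphere, the top $k$ examples at a given $w$ fill a cap of depth $\delta\approx m^{-2/p}$, and about $m$ such caps fit on the sphere. Inside each cap the objective looks like an average loss scaled by $\delta$. This suggests a total size of
$$m\,(\delta/\varepsilon)^{\frac{2p}{p+3}}=m^{\frac{p-1}{p+3}}\varepsilon^{-\frac{2p}{p+3}},$$
until the depth of the caps falls below $\varepsilon$.

## 3 Analysis of the Coreset Size

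### 3.1 Additive error

Let $N_{\rm add}(n,k,\varepsilon)$ be the least $N$ such that every set of $n$ examples in $\mathbb R^d$ has an additive $\varepsilon$-coreset of size at most $N$.

**Theorem 1.** *For either loss, all $1\le k\le n$ and all $0<\varepsilon\le1/2$,*
$$c\,N^*\le N_{\rm add}(n,k,\varepsilon)\le C\,N^*,\qquad N^*=\min\Big\{n,\ \varepsilon^{-\frac p2},\ m^{\frac{p-1}{p+3}}\varepsilon^{-\frac{2p}{p+3}}\Big\}.$$

The last two terms agree at $m=\varepsilon^{-p/2}$. In the plane, $k$ plays no role. For $d=3$, the size grows like $(n/k)^{1/5}\varepsilon^{-4/5}$ until it reaches $\min\{n,1/\varepsilon\}$.

The upper bound repeatedly deletes a fraction of the examples by a discrepancy argument. The main difficulty is that the optimal threshold in (1) can move much faster than the losses of the examples being deleted. The nearly optimal pairs $(w,\lambda)$ then fill a thick set, rather than a $p$-dimensional surface. We show that the threshold can move quickly only across ranges that contain few losses, and that a coarser net suffices in such ranges.

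### 3.2 Relative error

Define $N_{\rm rel}$ in the same way for relative coresets and the absolute loss.

**Theorem 2.** *For all $1\le k\le n$ and $0<\varepsilon\le1/2$,*
$$c\,N^*\le N_{\rm rel}(n,k,\varepsilon)\le C\min\Big\{n,\ \varepsilon^{-\frac p2},\ \Big(m^{\frac{p-1}{p+3}}+\log^3\tfrac2\varepsilon\Big)\varepsilon^{-\frac{2p}{p+3}}\Big\}.$$

The two sides match up to constants if $d=2$ or $m^{(p-1)/(p+3)}\ge\log^3(2/\varepsilon)$. Otherwise they differ by a factor of at most $C\log^3(2/\varepsilon)$. Minimizing over a relative coreset solves AT$_k$ regression to within a factor $(1+\varepsilon)/(1-\varepsilon)$, under any constraint and any nonnegative regularizer.

## 4 Related Works

The closest work is that of Woodruff and Yasuda [16], who select examples that preserve the AT$_k$ absolute loss of all linear models. They aim at high dimension and allow a distortion polynomial in $d$, whereas we fix $d$ and let the error tend to zero. Agarwal, Har-Peled and Yu [1] preserve the $k$ largest values in every direction with $O(k\varepsilon^{-p/2})$ points. We use their peeling construction as a first step.

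For $k=n$, the lower bound is due to Bourgain, Lindenstrauss and Milman [4]. The upper bound was developed by Bourgain and Lindenstrauss [3] and Matoušek [11], and completed by Siegel [14]. Li, Lin and Woodruff [10] studied the corresponding sketching problem for $\ell_q$ losses and the SVM. For general $k$ and the absolute loss, the polytope $K_\mu$ of the AT$_k$ loss is a zonoid trimmed region [9] of the symmetrized data. We know of no earlier matching bounds for intermediate $k$.

Several of our tools are borrowed. Thinning by partial colorings follows [11, 14]. Lemma 3 is a functional version of the economical coverings of Arya, da Fonseca and Mount [2], which we prove with the log-Laplace potential behind the entropic barrier [6]. The lower bound uses near-orthogonality of ridge functions, as in [15].

## 5 Discussion

The cost of compressing the AT$_k$ loss passes from the zonoid rate to the polytope rate along a single power law in $n/k$. We have not tracked the dependence of the constants on $d$ or the running time of the construction. It remains open whether the logarithm in Theorem 2 can be removed for small $n/k$, and whether Theorem 1 extends to arbitrary convex Lipschitz individual losses.

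## Appendix A: Proofs

We use the following published results.

**(F1)** [5, 7] Let $K\subset\mathbb B\subset\mathbb R^d$ be compact and convex, and let $0<\eta\le1$. There are at most $C\eta^{-p/2}$ points of $K$ whose convex hull $K'$ satisfies $K\subset K'+\eta\mathbb B$. There are also at most $C\eta^{-p/2}$ supporting half-spaces of $K$ whose intersection lies in $K+\eta\mathbb B$. If $K$ is the hull of a finite set, Carathéodory's theorem lets us take the points from that set.

**(F2)** [13] The standard Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures.

**(F3)** [12] There is an absolute constant $c_0>0$ with the following property. Let $\mathcal H\subset\mathbb R^N$ be a subspace of codimension at most $c_0N$. Every closed symmetric convex subset of $\mathcal H$ with standard Gaussian measure at least $e^{-c_0N}$ in $\mathcal H$ contains a point of $[-1,1]^N$ with at least $c_0N$ coordinates in $\{\pm1\}$.

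The *Gaussian width* of a set $V$ is $\mathbb E\sup_{v\in V}|\langle\xi,v\rangle|$, for a standard Gaussian vector $\xi$. Linear contractions do not increase it.

### A.1 Proof of Lemma 1

Apply (F1) to $K_\mu$ with $\eta=\varepsilon$. This gives points $v_j=\sum_i\mu_ib_{ji}a_i$, with each $b_j$ feasible in (2), and normals $w_l$. Let $\lambda_l$ minimize $\Phi_\mu(w_l,\cdot)$.

The quantities $\sum_i\mu_ib_{ji}a_i$, $\sum_i\mu_i|b_{ji}|$ and $\Phi_\mu(w_l,\lambda_l)-\lambda_l$ form at most $C\varepsilon^{-p/2}$ linear functions of $\mu$. By Carathéodory's theorem for cones, some $\nu\ge0$ of at most that size gives them the same values. Then $K_\nu$ contains every $v_j$ by (2), and $F_\nu(w_l)\le F_\mu(w_l)$ by (1). Hence $K_\nu$ and $K_\mu$ are within Hausdorff distance $\varepsilon$. ∎

### A.2 Technical lemmas

The first lemma is Dudley's net argument, stated for functions.

**Lemma 2.** *Let $\psi$ be convex on $\mathbb R^p$, and let $U\subset C\mathbb B$. For each $u\in U$, choose a subgradient $\gamma(u)$ with $|\gamma(u)|\le C$. For $0<r\le1$, the set $U$ can be split into at most $Cr^{-p}$ parts, such that any $u,u'$ in one part satisfy*
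$$|u-u'|\le r,\qquad\psi(u)-\psi(u')-\langle\gamma(u'),u-u'\rangle\le r^2.$$

*Proof.* Classify $u$ by the cube of diameter $r$, from a fixed grid, that contains $u+\gamma(u)$. Within a part,
$$|u-u'|^2+2\langle\gamma(u)-\gamma(u'),u-u'\rangle\le r^2.$$
The inner product is nonnegative, and by convexity it bounds the second quantity in the statement. ∎

**Lemma 3.** *Let $K\subset4\mathbb B\subset\mathbb R^d$ be a convex body, let $G(z)=h_K(z,1)$ for $z\in\mathbb R^p$, and let $0<\delta\le1$. Then $[-1,1]^p$ is covered by at most $C\delta^{-p/2}$ ellipsoids $z_j+E_j$, with $E_j=-E_j$, such that*
$$G(z_j+u)+G(z_j-u)-2G(z_j)\le\delta\qquad\text{for all }u\in3E_j.$$

*Proof.* Fix $w\in\mathbb R^d$, and let $a^*\in K$ maximize $\langle\cdot,w\rangle$. Call $\langle a^*-a,w\rangle/\delta$ the *depth* of $a\in K$. Let $K_w$ be the cap of points of depth at most $1$, and put $W_w(u)=\max_{a,a'\in K_w}\langle a-a',u\rangle$.

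For $t\ge1$, convexity shows that every point of depth at most $t$ lies in $a^*+t(K_w-a^*)$. Suppose $W_w(u)\le\delta$. A point $a$ of depth $t\ge1$ then has $\langle a-a^*,w+u\rangle\le t(W_w(u)-\delta)\le0$, and a point of $K_w$ has $\langle a-a^*,w+u\rangle\le W_w(u)$. The same holds for $-u$, so
$$h_K(w+u)+h_K(w-u)-2h_K(w)\le2W_w(u)\qquad\text{if }W_w(u)\le\delta.\tag{3}$$

Let $\Psi(w)=\delta\log\int_Ke^{\langle a,w\rangle/\delta}\,da$. This function is convex, and $\nabla\Psi(w)\in K$ is the mean of the law $\pi_w\propto e^{\langle a,w\rangle/\delta}$ on $K$. The points of depth at most $t\ge1$ have volume at most $t^d\operatorname{vol}(K_w)$. Hence $\pi_w$ dominates $c$ times the uniform law on $K_w$.

Put $X=\langle a-\nabla\Psi(w),u\rangle/\delta$ with $a\sim\pi_w$. At some point of $K_w$ we have $|X|\ge W_w(u)/(2\delta)$. On the copy of $K_w$ shrunk by the factor $1/4$ about that point, $|X|\ge W_w(u)/(4\delta)$. Thus $\mathbb E|X|\ge cW_w(u)/\delta$.

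The function $\varphi(t)=e^{-t}-1+t$ is convex and increasing on $[0,\infty)$, and $e^x-1-x\ge\varphi(|x|)$. Since $\mathbb EX=0$, Jensen's inequality gives
$$\Psi(w+u)-\Psi(w)-\langle\nabla\Psi(w),u\rangle=\delta\log\mathbb Ee^X\ge\delta\log\big(1+\varphi(cW_w(u)/\delta)\big).$$

Now apply Lemma 2 to $\Psi(\cdot,1)$ on $[-1,1]^p$, with $r$ a sufficiently small constant times $\sqrt\delta$. Pick a point $z_j$ in each part. The last display shows that the part lies in $z_j+U_j$, where
$$U_j=\big\{u\in\mathbb R^p:\ W_{(z_j,1)}(u,0)\le\delta/(6\sqrt p)\big\}.$$
John's theorem gives an ellipsoid with $U_j\subset E_j\subset\sqrt p\,U_j$, and (3) finishes the proof. ∎

The next lemma deals with the moving threshold. For $f\in\mathbb R$ and $t\in[0,1]$, put
$$R(f;t)=[f]_+-tf=(1-t)[f]_++t[-f]_+.$$
This is nonnegative and 1-Lipschitz in $f$.

**Lemma 4.** *Let $p\ge2$ and $\beta>0$, and let $\theta\le1$ be a power of two. Let $(g_i)_{i\in J}$ be finitely many 1-Lipschitz affine functions on $\mathbb R^p$. For $q=(u,s)$ in a set $Q\subset\mathbb B\times[-1,1]$, put $f_i(q)=g_i(u)-s$.*

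*Suppose that, for each $r\in\{\theta,2\theta,\dots,1\}$, the set $Q$ splits into at most $Cr^{-p}$ parts, called columns, with the following property. On each column, $u$ varies by at most $r$, and there is one vector $t\in[0,1]^J$ with*
$$\sum_iR(f_i(q);t_i)\le\beta r^2\quad\text{throughout the column.}\tag{4}$$

*Then there are a subspace $Z\subset\mathbb R^J$ of dimension at most $C\theta^{-p}$ and at most $C\theta^{-p}$ sets $V$, each of Gaussian width at most $C\sqrt{\beta\theta^3}$, such that every vector $([f_i(q)]_+)_{i\in J}$ with $q\in Q$ lies in $Z+V$ for one of these sets.*

*Proof.* Call $q$ *crowded at scale $r$* if more than $\beta\theta^3/r^2$ indices satisfy $|f_i(q)|\le4r$. The *scale* of $q$ is the least $r\in\{\theta,\dots,1\}$ at which it is crowded, or $1$ if there is none. Divide the points of scale $r$ into *groups*, according to their column at scale $r$ and the interval $[jr,(j+1)r)$ that contains $s$. Each $f_i$ varies by at most $2r$ on a group.

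*Counting the groups.* There are at most $C$ groups of scale $1$. Fix $r<1$ and a column with vector $t$. Suppose the column contains points $q_1,\dots,q_L$ of scale $r$ whose $s$-coordinates increase in steps of at least $20r$.

The sets $J_l=\{i:|f_i(q_l)|\le4r\}$ are disjoint, and each has more than $\beta\theta^3/r^2$ elements. For $i\in J_l$ with $1<l<L$, we have $f_i(q_1)\ge15r(l-1)$ and $f_i(q_L)\le-15r(L-l)$. Whatever the value of $t_i$, it follows that
$$R(f_i(q_1);t_i)+R(f_i(q_L);t_i)\ge15r\min\{l-1,L-l\}.$$
For $L\ge2$, summing and using (4) gives
$$2\beta r^2\ge15r\cdot\frac{\beta\theta^3}{r^2}\cdot\frac{(L-2)^2}{4}.$$
So $L\le2+(r/\theta)^{3/2}$, and the column contains at most $C(r/\theta)^{3/2}$ groups of scale $r$. Since $p>3/2$, the total number of groups is at most
$$C\sum_rr^{-p}(r/\theta)^{3/2}\le C\theta^{-p}.$$

*Approximating one group.* Fix a group of scale $r$ and a point $q_0$ in it. If $r=\theta$, let $t$ be the vector of its column. If $r>\theta$, let $t_i=\mathbf 1\{f_i(q_0)>0\}$. Write $\mathbf R(q)=(R(f_i(q);t_i))_i$. We claim that $\|\mathbf R(q)\|_1\le8\beta\theta^3/r$ on the group.

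For $r=\theta$, this follows from (4). For $r>\theta$, a nonzero entry requires $f_i$ to reach or cross zero between $q_0$ and $q$. The entry is then at most $|f_i(q)|\le2r$. There are at most $4\beta\theta^3/r^2$ such indices, because $q$ is not crowded at scale $r/2$. This proves the claim.

The inequality $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$ now gives, on the group,
$$\|\mathbf R(q)-\mathbf R(q')\|_2^2\le16\beta\theta^3\,\frac{|u-u'|+|s-s'|}{r}.$$
Let $V$ consist of the vectors $\mathbf R(q)-\mathbf R(q_0)$ for $q$ in the group. It contains $0$ and has diameter at most $C\sqrt{\beta\theta^3}$. For $0<\eta\le1$, it has an $\eta\sqrt{\beta\theta^3}$-net of size $(C/\eta)^{2p+2}$. Dudley's entropy integral bounds its Gaussian width by $C\sqrt{\beta\theta^3}$.

Finally,
$$([f_i(q)]_+)_i=(t_if_i(q))_i+\mathbf R(q_0)+\big(\mathbf R(q)-\mathbf R(q_0)\big).$$
As $q$ varies, the first two terms lie in a space of dimension at most $p+3$. Let $Z$ be the sum of these spaces over all groups. ∎

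We can now delete examples. Put $\alpha=(p-1)/(2p)$.

**Lemma 5.** *Let $p\ge2$, and suppose $F_\mu(w)\le2|w|$ for all $w$. Let $I$ be a set of $N\ge1$ indices with $\omega<\mu_i\le2\omega$ and $|a_i|\le\rho$, where $\rho\ge1$. Assume that $\rho\omega$ is below a sufficiently small constant, and that either $\rho=1$ or $\rho\omega N\le1$.*

*Then there is $\nu\ge0$ that equals $\mu$ outside $I$, has no larger sum on $I$, vanishes on at least $cN$ indices of $I$, and satisfies*
$$|F_\nu(w)-F_\mu(w)|\le C(\rho\omega)^\alpha N^{-2/p}|w|\qquad\text{for all }w.$$

*Proof.* If $N$ is bounded by a constant, delete one example. This changes $F_\mu$ by at most $2\rho\omega|w|$, which suffices. So assume that $N$ is large.

Put $\delta=\min\{1,(\rho\omega N)^{-2/p}\}$, and note that $N^{-1/p}\delta^{-1/2}=\max\{N^{-1/p},(\rho\omega)^{1/p}\}$. Let $\theta$ be the least power of two that is at least $C_1$ times this number, where the large constant $C_1$ is fixed in Step 3. We have $\theta\le1$ when $N$ is large and $\rho\omega$ is small. Define
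$$\tau=\delta\theta^2,\qquad\Gamma=\big\{(w,\lambda):\ \|w\|_\infty=1,\ \lambda\ge0,\ \Phi_\mu(w,\lambda)\le F_\mu(w)+\tau\big\}.$$

*Step 1: setting aside the outer examples.* We find $J\subset I$ with $|J|\ge N/2$ such that $P=\operatorname{conv}\{a_i:i\in J\}$ satisfies
$$\lambda\ge h_P(w)-C\rho\delta\qquad\text{on }\Gamma.\tag{5}$$
Let $C_2>1$ be a large constant. If $C_2\delta\ge1$, take $J=I$; then (5) follows from $\lambda\ge0$.

Otherwise $\rho=1$ and $\delta^{-p/2}=\omega N$. Remove $\lceil2/\omega\rceil$ successive layers from $I$. Each layer is the subset that (F1) provides, with $\eta=C_2\delta$, for the examples still present. At most $CC_2^{-p/2}N\le N/2$ examples are removed. Let $J$ be the rest.

For every $w$, each layer contains an example with $\langle a_i,w\rangle\ge h_P(w)-C_2\delta|w|$. These examples have total weight at least $2$. Hence $\Phi_\mu(w,\cdot)$ has slope at most $-1$ below that level. Since $\tau\le\delta$, (5) follows.

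*Step 2: localization.* Apply Lemma 3 to $K_\mu+P/\rho+\mathbb B$ on each of the $2d$ facets of the cube $[-1,1]^d$. This gives at most $C\delta^{-p/2}$ ellipsoids in total. Parametrize one of them affinely as $w(u)$, $u\in\mathbb B$.

Second differences are additive, and they are nonnegative for each convex summand. So the tangent affine functions $L_F,L_P$ at $u=0$ satisfy
$$0\le F_\mu(w(u))-L_F(u)\le\delta,\qquad0\le h_P(w(u))-L_P(u)\le\rho\delta\qquad(u\in3\mathbb B).$$
With $S=C_3\rho\delta$, put
$$g_i(u)=\frac{\langle a_i,w(u)\rangle-L_P(u)}{S},\qquad s=\frac{\lambda-L_P(u)}{S}.$$
For large $C_3$, we have $g_i\le1$ on $3\mathbb B$ for all $i\in J$. By (5), we also have $s\ge-1$ for the pairs of $\Gamma$ over this ellipsoid.

Pairs with $s>1$ make all the hinges $[g_i(u)-s]_+$ vanish, so we discard them. Call the remaining set $Q$. Indices with $g_i<-1$ throughout $\mathbb B$ contribute zero on $Q$, so we ignore them for this ellipsoid. Every other $g_i$ is at least $-1$ at some $u_0\in\mathbb B$ and at most $1$ on $u_0+2\mathbb B$. It is therefore 1-Lipschitz.

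To verify (4), choose for each $u\in\mathbb B$ a maximizer in (2) at $w(u)$. It defines a subgradient of $(F_\mu(w(u))-L_F(u))/\delta$. This subgradient has norm at most $1$, because the function takes values in $[0,1]$ on $3\mathbb B$. Lemma 2 splits $\mathbb B$ into at most $Cr^{-p}$ parts of diameter at most $r$. On each part, a single feasible $b$ satisfies
$$F_\mu(w)-\sum_i\mu_ib_i\langle a_i,w\rangle\le\delta r^2.$$

For $\lambda\ge0$ we have $[|x|-\lambda]_+=[x-\lambda]_++[-x-\lambda]_+$. Consequently, for either loss,
$$[\ell(x)-\lambda]_+-b_ix+|b_i|\lambda\ge R(x-\lambda;[b_i]_+)\ge0.$$
Take $x=\langle a_i,w\rangle$, multiply by $\mu_i$ and sum, using $\sum_i\mu_i|b_i|\le1$. For $r\ge\theta$ and pairs of $\Gamma$ over this part, we obtain
$$\omega\sum_{i\in J}R\big(\langle a_i,w\rangle-\lambda;[b_i]_+\big)\le\tau+\delta r^2\le2\delta r^2.$$
Thus Lemma 4 applies with $\beta=2\delta/(\omega S)=2/(C_3\rho\omega)$.

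*Step 3: partial coloring.* Collect the subspaces $Z$ and the sets $V$ from all the ellipsoids, extending vectors by zero on ignored indices. The total dimension and the number of sets are both at most $C\delta^{-p/2}\theta^{-p}\le CC_1^{-p}N$.

Let $\mathcal H$ consist of the $\chi\in\mathbb R^J$ with $\sum_i\chi_i\mu_i=0$ and $\sum_i\chi_i\mu_iv_i=0$ for all $v$ in these subspaces. For each $V$, consider the symmetric convex set
$$\Big\{\chi\in\mathcal H:\ \sup_{v\in V}\Big|\sum_i\chi_i\mu_iv_i\Big|\le C\omega\sqrt{\beta\theta^3}\Big\}.$$
By contraction and Markov's inequality, it has Gaussian measure at least $1/2$ in $\mathcal H$ for a suitable $C$.

Fix $C_1$ so large that (F2) and (F3) apply to the intersection of these sets. We obtain a point $\chi\in[-1,1]^J$ of the intersection. After changing its sign if necessary, at least $cN$ of its coordinates equal $-1$. Set $\nu_i=(1+\chi_i)\mu_i$ on $J$ and $\nu_i=\mu_i$ elsewhere. For all $(w,\lambda)\in\Gamma$,
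$$\Big|\sum_{i\in J}\chi_i\mu_i[\langle a_i,w\rangle-\lambda]_+\Big|\le CS\omega\sqrt{\beta\theta^3}.$$
For the absolute loss, $\Gamma$ is invariant under $w\mapsto-w$, so the other half of each term obeys the same bound. For either loss, therefore,
$$|\Phi_\nu-\Phi_\mu|\le\Delta:=C\delta\sqrt{\rho\omega\theta^3}\qquad\text{on }\Gamma.$$

*Step 4: minimizing over the threshold.* Since $\theta\ge(\rho\omega)^{1/p}$, we have $\Delta/\tau\le C(\rho\omega)^\alpha<1/2$ when $\rho\omega$ is small.

Fix $w$ with $\|w\|_\infty=1$. The section of $\Gamma$ at $w$ is a compact interval containing a minimizer $\lambda^*$ of $\Phi_\mu(w,\cdot)$. At any nonzero endpoint of this interval,
$$\Phi_\nu\ge F_\mu(w)+\tau-\Delta>F_\mu(w)+\Delta\ge\Phi_\nu(w,\lambda^*).$$
By convexity, $\Phi_\nu(w,\cdot)$ attains its minimum inside the interval. Hence $|F_\nu(w)-F_\mu(w)|\le\Delta$. Finally,
$$\Delta\le C\delta^{1/4}(\rho\omega)^{1/2}N^{-3/(2p)}\le C(\rho\omega)^\alpha N^{-2/p},$$
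and homogeneity extends the bound to all $w$. ∎

**Lemma 6.** *Let $p\ge2$, and suppose $F_\mu(w)\le|w|$ for all $w$. Let $I$ satisfy $|a_i|\le\rho$ for $i\in I$ and $\rho\sum_{i\in I}\mu_i\le m_0$, where $\rho,m_0\ge1$ and at least one of the two equals $1$. Let $0<\varepsilon\le m_0^{-2/p}$.*

*Then the weights on $I$ can be replaced by weights with no larger sum and with at most $Cm_0^{\frac{p-1}{p+3}}\varepsilon^{-\frac{2p}{p+3}}$ nonzero entries, so that $F_\mu(w)$ changes by at most $\varepsilon|w|$ for every $w$.*

*Proof.* Let $N_0=C_4m_0^{\frac{p-1}{p+3}}\varepsilon^{-\frac{2p}{p+3}}$ with $C_4$ large. The condition on $\varepsilon$ gives $N_0\ge C_4m_0$.

Suppose that $N>N_0$ weights on $I$ are currently nonzero. At least $N/2$ of them satisfy $\rho\mu_i\le2m_0/N$. Divide these into classes $(\omega_l,2\omega_l]$, $l\ge0$, where $\rho\omega_l=2^{-l}m_0/N\le1/C_4$. With $\gamma=\alpha/(1+2/p)>0$, some class has $N_l\ge cN2^{-\gamma l}$ members.

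Apply Lemma 5 to that class. It deletes at least $cN_l$ examples, and the error, in units of $|w|$, is at most
$$CN_l\,(2^{-l}m_0/N)^\alpha N_l^{-1-2/p}\le CN_l\,m_0^\alpha N^{-1-\alpha-2/p}.$$
Repeat until at most $N_0$ nonzero weights remain. Over the steps that start with $2^jN_0<N\le2^{j+1}N_0$, the numbers $N_l$ sum to at most $C2^jN_0$. Since $\alpha+2/p=(p+3)/(2p)$, the total error is at most
$$Cm_0^\alpha\sum_{j\ge0}(2^jN_0)^{-\frac{p+3}{2p}}\le\varepsilon$$
for large $C_4$. The same estimate shows inductively that the objective stays below $2|w|$, as Lemma 5 requires. ∎

### A.3 Proofs of the upper bounds

The bound $n$ is trivial. All objectives depend only on the projection of $w$ onto the span of the examples, so we need only consider $w$ in that span.

**Theorem 1.** By John's theorem, after a linear change of variables we have $|a_i|\le1$ and $\max_i|\langle a_i,w\rangle|\ge|w|/\sqrt d$ on the span. It therefore suffices to achieve error $\varepsilon|w|/\sqrt d$.

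Lemma 1 gives size $C\varepsilon^{-p/2}$. If $p=1$ or $m>\varepsilon^{-p/2}$, the third term of $N^*$ is at least the second, and we are done. Otherwise, apply Lemma 6 to all the examples, with $\rho=1$ and $m_0=m$. ∎

**Theorem 2.** For the absolute loss, $F$ is a norm on the span. By John's theorem, we may assume $c|w|\le F(w)\le\kappa|w|$ there, with $\kappa=1/(4d)$. Lemma 1 again gives size $C\varepsilon^{-p/2}$. So assume $p\ge2$ and $m\le\varepsilon^{-p/2}$. It suffices to achieve relative error $C\varepsilon$ for small $\varepsilon$.

The minimizing threshold at a coordinate vector $e_j$ is at most $F(e_j)\le\kappa$. Hence $\sum_i\mu_i[|a_{ij}|-\kappa]_+\le\kappa$. Since $|a_i|\le1/4+\sum_j[|a_{ij}|-\kappa]_+$, it follows that
$$\sum_{|a_i|>1}\mu_i|a_i|\le\tfrac13.\tag{6}$$

Let $\rho_*$ be the least power of two that is at least $1/\varepsilon$. Shorten each example with $|a_i|>\rho_*$ by dividing it by $|a_i|/\rho_*$, and multiply its weight by the same factor. This preserves (6).

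Undoing the shortening increases a term of $\Phi$ by an amount between $0$ and $\lambda$ times the weight of the shortened example. Moreover $\Phi\ge\lambda$. So, as long as the shortened examples have total weight at most $\varepsilon$, the objectives before and after shortening differ by a factor of at most $1+\varepsilon$.

Split the examples into the class $|a_i|\le1$ and the classes $\rho/2<|a_i|\le\rho$ for $\rho=2,4,\dots,\rho_*$. There are $L\le C\log(2/\varepsilon)$ of the latter. By (6), each of them has total weight at most $1/\rho$.

Apply Lemma 6 to the first class with $m_0=m$ and error $\varepsilon$. Then apply it to each other class in turn, with $m_0=1$ and error $\varepsilon/L$. The objective stays below $|w|$ throughout. The last class keeps total weight at most $1/\rho_*\le\varepsilon$, so the shortening can be undone. The final size is at most
$$Cm^{\frac{p-1}{p+3}}\varepsilon^{-\frac{2p}{p+3}}+CL\,(L/\varepsilon)^{\frac{2p}{p+3}},$$
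which proves the claim. ∎

### A.4 Proof of the lower bounds

Relative coresets are additive, so it suffices to treat Theorem 1. Write $u=(u_1,u')\in\mathbb R\times\mathbb R^{p-1}$, and let $D=[-1,p+1]\times[0,1]^{p-1}$. For an integer $H\ge1$, consider the $H^p$ affine functions
$$\phi_{v,s}(u)=u_1-\langle v,u'\rangle-s,\qquad(v,s)\in\big\{0,\tfrac1H,\dots,\tfrac{H-1}H\big\}^p.$$

**Lemma 7.** *If $\psi=\sum_{v,s}c_{v,s}[\phi_{v,s}]_+$ plus an affine function, then $\sup_D|\psi|\ge cH^{-3/2}\big(\sum c_{v,s}^2\big)^{1/2}$.*

*Proof.* Let $b=1/(4H)$. The second difference of $\psi$ in $u_1$, with step $b$, is
$$T(u)=\sum_{v,s}c_{v,s}\big[b-|\phi_{v,s}(u)|\big]_+.$$
For $u'\in[0,1]^{p-1}$, it vanishes unless $-1/4\le u_1\le p+1/4$. Therefore $\|T\|_{L^2(\mathbb R\times[0,1]^{p-1})}\le C\sup_D|\psi|$. Its Fourier transform in $u_1$ is
$$\widehat T(\xi,u')=b^2\Big(\frac{\sin(b\xi/2)}{b\xi/2}\Big)^2\sum_ve^{-\mathrm i\xi\langle v,u'\rangle}A_v(\xi),\qquad A_v(\xi)=\sum_sc_{v,s}e^{-\mathrm i\xi s}.$$
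For $2\pi H\le\xi\le4\pi H$, the prefactor is at least $cH^{-2}$. The exponentials indexed by $v$ are orthogonal on the cube $[0,2\pi H/\xi]^{p-1}$, whose side lies in $[1/2,1]$. Hence
$$\int_{[0,1]^{p-1}}|\widehat T(\xi,u')|^2\,du'\ge cH^{-4}\sum_v|A_v(\xi)|^2.$$
This range of $\xi$ is one full period of every $A_v$. Integrating over it and applying Plancherel's theorem gives $\|T\|_{L^2}^2\ge cH^{-3}\sum c_{v,s}^2$. ∎

A data set of identical nonzero examples needs size at least $1$. We may therefore assume that $N^*$ exceeds a large constant, so that $\varepsilon$ is small. We specify each example through the affine function $z\mapsto\langle a_i,(z,1)\rangle$ on $\mathbb R^p$, and we add up the weights of identical copies. Let $\eta>0$ be a small constant and $\Lambda$ a large constant. Put $u^+=(p+1,0)$ and $u^-=(-3,0)$.

**The case $m\ge2$.** Let $M$ be the largest $p$-th power of an integer with $M\le\min\{m/2,\ c_1\varepsilon^{-p/2}\}$. Take a grid of $M$ centers $o\in[0,1]^p$ with spacing $M^{-1/p}$, and put $r=M^{-1/p}/\Lambda$. Each center has an *anchor*
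$$L_o(z)=C_0+|z|^2-|z-o|^2,$$
which is affine in $z$. The cluster of $o$ consists of:

- $k$ copies of $L_o$;
- $\lfloor\eta k/H^p\rfloor$ copies of $L_o(z)+r^2\phi_{v,s}((z-o)/r)$, for each $(v,s)$;
- $\lfloor\eta k\rfloor$ copies of the same expression with $\phi_*(u)=u_1+2$ in place of $\phi_{v,s}$.

We call the last two kinds *light*. The integer $H$ is chosen below and satisfies $H^p\le\eta k$. A cluster has at most $2k$ examples, and we pad the data set to $n$ examples with zeros.

Fix $o$, and query $w=(o+ru,1)$ for $u\in D\cup\{u^-\}$. For large $C_0$, all nonzero examples take values in $[1,C]$ at these queries, so the two losses coincide. Measure values and thresholds from $L_o$, in units of $r^2$. In these units:

- the anchor has value $0$, and the light examples have values $\phi(u)$;
- zero examples have value at most $-1$, and the threshold $-1$ is admissible;
- examples of another cluster $o'$ have value at most $|u|^2-|\tilde u|^2+\sqrt p\,|\tilde u|+2$, where $\tilde u=u+(o-o')/r$. For large $\Lambda$, this is at most $-1$.

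Let $G$ and $G_\nu$ be the objectives of the data and of an additive $\varepsilon$-coreset in these units. Then $|G-G_\nu|\le\varepsilon_1:=C\varepsilon/r^2$. By choosing $c_1$ small, we make $\varepsilon_1/\eta$ as small as we need. The anchor has weight $1$ and the light examples have total weight at most $2\eta$, so $G(u)=\sum_\phi\mu_\phi[\phi(u)]_+$. We show that $G_\nu$ has the same form on $D$.

At $u^-$, all light values are at most $-1$, so $G(u^-)=0$. The threshold $-1$ gives $G_\nu(u^-)\le\nu_0-1$, where $\nu_0$ is the weight of the anchor. Hence $\nu_0\ge1-\varepsilon_1$. In particular, the coreset contains every anchor.

On $D$ we have $\phi_*\ge1$, so $G\ge\eta/2$. The threshold $0$ gives
$$\eta/2-\varepsilon_1\le G_\nu(u)\le C\sum_{\phi(u)>0}\nu_\phi.$$
Thus the examples strictly above the anchor have $\nu$-weight at least $\varepsilon_1$. Together with the anchor, they weigh at least $1$. The minimum defining $G_\nu(u)$ may therefore be taken over nonnegative thresholds.

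At $u^+$, all light values are at least $1$. Hence
$$\min\Big\{1,\sum_\phi\nu_\phi\Big\}\le G_\nu(u^+)\le C\eta+\varepsilon_1<1.$$
So the light examples have total $\nu$-weight below $1$. The threshold $0$ is therefore optimal throughout $D$, and $G_\nu=\sum_\phi\nu_\phi[\phi]_+$ there.

Suppose the coreset omits at least half of the $H^p$ types $(v,s)$ in this cluster. Each type has $\mu$-weight at least $\eta/(2H^p)$, and $[\phi_*]_+$ is affine on $D$. Lemma 7, applied to $G-G_\nu$, gives $\varepsilon_1\ge c\eta H^{-(p+3)/2}$. Choose $H$ as the largest integer with
$$H^p\le\min\big\{\eta k,\ c_2\varepsilon_1^{-2p/(p+3)}\big\}.\tag{7}$$
For small $c_2$, such an omission is impossible, so the coreset has size at least $MH^p/2$. If no $H\ge1$ satisfies (7), omit the light examples from the construction. The argument at $u^-$ still forces size at least $M$. In both situations, the size is at least
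$$cM\min\Big\{k,\ (\varepsilon M^{2/p})^{-\frac{2p}{p+3}}\Big\}.$$
Either $M$ is of order $m$, and this is of order $\min\{n,\ m^{\frac{p-1}{p+3}}\varepsilon^{-\frac{2p}{p+3}}\}$, or $M$ is of order $\varepsilon^{-p/2}$, and this is at least $c\varepsilon^{-p/2}$. In either case it is at least $cN^*$.

**The case $m<2$.** Use $\lfloor\eta k/H^p\rfloor$ copies of each $\phi_{v,s}$, padded with zeros, and query $w=(u,1)$ for $u\in D$. Choose $H$ by (7) with $\varepsilon_1=C\varepsilon$. We have $H\ge1$ because $N^*$ is large.

The nonzero examples have total weight at most $\eta$. As before, the query $u^+$ shows that their total $\nu$-weight is below $1$. So $\lambda=0$ is optimal for both objectives, and
$$F-F_\nu=\sum_{v,s}(\mu_{v,s}-\nu_{v,s})\,\ell(\phi_{v,s}).$$
Since $|t|=2[t]_+-t$, Lemma 7 applies to either loss. It forces size at least $H^p/2\ge c\min\{k,\varepsilon^{-2p/(p+3)}\}\ge cN^*$. ∎
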